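# Tight Bounds for Gradient Tracking with Two Mixing Matrices on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koloskova, Lin and Stich proved that noiseless gradient tracking (GT) reaches accuracy $\varepsilon$ in $\tilde O(\frac{\kappa}{pc}\log\frac1\varepsilon)$ iterations when all local functions are $L$-smooth and $\mu$-strongly convex. Here $\kappa=L/\mu$, $p$ measures the spectral gap, and $c\ge p$ measures the distance of the spectrum from $-1$. They note that the model and the tracker may use different symmetric mixing matrices. We determine how far their bound can be improved in that generality.

For $\kappa\ge8$ and small $p$ and $\varepsilon$, the worst-case complexity with a constant stepsize is $\Theta(\kappa(\frac1p+\frac1{c^2})\log\frac1\varepsilon)$. Their bound is therefore optimal, up to logarithms, exactly when $c$ is of order $1$ or of order $p$. For $\mu<L$, the inverse of the largest safe stepsize is $\frac{(L-\mu)^2}{L+\mu}\max\{\frac1{8p},\frac1{c^2}\}$, up to an additive $9L/c$. In particular, the network-independent stepsizes known for one positive semidefinite matrix do not exist for two, even on a ring. Our theorems also treat stochastic gradients and matrices with unequal parameters.

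## 1 Introduction

In decentralized learning, $n$ nodes minimize the average of their local losses by exchanging vectors with their neighbors. Gradient tracking [2, 3] handles differences between the local losses by averaging two variables over the network: the model, and an estimate of the global gradient.

Koloskova, Lin and Stich [1] showed that on strongly convex problems GT reaches accuracy $\varepsilon$ after
$$\tilde O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt L\,\sigma}{\mu\sqrt p\,c\sqrt\varepsilon}+\frac{\kappa}{pc}\log\frac1\varepsilon\Big)\tag{1}$$
iterations, where $\sigma^2$ bounds the gradient noise. They ask whether the dependence on $c$ is tight, and show that it disappears on consensus problems. They also observe [1, Section 4.1] that their proof permits separate mixing matrices for the two variables.

The last term of (1) looks pessimistic. It comes from a stepsize of order $pc/L$, whereas a single positive semidefinite mixing matrix allows stepsizes of order $1/L$ and gives complexity $O((\kappa+p^{-2})\log\frac1\varepsilon)$ [4]. One might therefore attribute the product $\kappa/p$ to the proof technique.

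We show that with two matrices this product is necessary, and we find the correct dependence on $c$. When the matrices do not commute, their slow directions can be misaligned so that convex functions act on the disagreement between nodes as if they were concave. The worst effective curvature is $-\frac{(L-\mu)^2}{8(L+\mu)}$, and the stepsize must be small enough for mixing to overcome it.

**Table 1.** Strongly convex rates, with $p$ and $c$ common to both matrices. The noise factor is the square of the network factor in the second term of (1). Our lower bounds assume $\kappa\ge8$, $6\mid n$, and small $p$ and $\varepsilon$.

| Reference | Matrices | Coefficient of $\log\frac1\varepsilon$ | Noise factor |
|---|---|---|---|
| Alghunaim et al. [4] | one, positive semidefinite | $O(\kappa+p^{-2})$ | no noise |
| Koloskova et al. [1] | one or two | $\tilde O(\kappa/(pc))$ | $\tilde O(1/(pc^2))$ |
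| this work | two | $\Theta(\kappa/p+\kappa/c^2)$ | $\Theta(1/p+1/c^3)$, as for one matrix [5] |

**Contributions.**

- We bound the complexity of constant-stepsize stochastic GT in terms of the four parameters of the two matrices. For $\kappa\ge8$, $6\mid n$, and small network parameters and $\varepsilon$, we match every term with a lower bound (Theorems 1 and 2).
- We locate the worst-case stability threshold, including its leading constant (Theorem 3). For equal parameters, this gives the optimal time constant $(1+o(1))\,\kappa\max\{\frac1{8p},\frac1{c^2}\}$ as $\kappa\to\infty$ and $p\to0$ (Corollary 4).
- We show that the instability occurs on rings (Proposition 5). For the joint error of model and tracker, no predetermined schedule of stepsizes in $[0,1/L]$ avoids the factor $\kappa/p$ (Proposition 6).

Our lower bounds are specific to GT. Those on the stepsize and on the last term of (1) use two different matrices, and make no claim about GT with one.

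## 2 Related Work

**Gradient tracking with one matrix.** Network-independent stepsizes for the recursion studied here were obtained in [4, Theorem 1]. Sharper stochastic rates for positive semidefinite matrices appear in [7]. Two recent papers are closest to ours.

Alghunaim, Cai and Sayed [5] replace the noise factor $1/(pc^2)$ by one of order $1/p+1/c^3$ and prove a matching lower bound. Our noise term extends theirs to unequal parameters, and we claim no novelty for its one-matrix case.

Tian, Chai and Xu [6] compute exact worst-case rates for two other orderings of the updates, DIGing and AugDGM, given the absolute spectral gap. They diagonalize the single mixing matrix and find that identical quadratics are extremal. For the ordering in [1], identical quadratics with one matrix tolerate stepsizes of order $c/L$ (compare [5, Theorem 2]). Such examples therefore do not give the restrictions $p/L$ and $c^2/L$ proved here.

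**Gradient tracking with several matrices.** Separate matrices appear in push–pull methods [8] and in the frameworks of [9, 10], which give sufficient conditions on the stepsize. We know of no earlier matching necessary condition for two symmetric matrices and convex local functions.

**Techniques.** Small-gain and frequency-domain arguments are standard in this area [3, 6, 11]. We use the loop transformation also used in [6], a two-matrix form of the convolution in [5], and the descent argument of [1, 12]. Piecewise quadratics were used to turn noise into bias in lower bounds for local SGD [13]. Our example is related to the classical fact that a product of three positive definite matrices can have negative eigenvalues [14]. The new ingredients are the example itself and an inequality (Lemma 7) showing that it is asymptotically extremal.

## 3 Setup

The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The minimizer is $x^\star$, and $f^\star=f(x^\star)$.

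### 3.1 Notation

For a collection $x=(x_1,\dots,x_n)$ of vectors, let $\bar x=\frac1n\sum_ix_i$ and $\Delta x=(x_i-\bar x)_i$. Inner products of collections are normalized: $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$. Thus $\|x\|^2=\|\bar x\|^2+\|\Delta x\|^2$. Complex inner products are linear in the first argument.

Matrices of size $n\times n$ act on the node index, and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. The letter $C$ and the symbols $\lesssim$, $O$, $\Theta$ involve only absolute constants.

### 3.2 Algorithm

Let $G_{t,i}=\nabla f_i(x_{t,i})+\xi_{t,i}$ be the stochastic gradient of node $i$ at time $t$. Starting from a deterministic $x_0$ and $y_0=G_0$, the method iterates
$$x_{t+1}=W_x(x_t-\gamma y_t),\qquad y_{t+1}=W_yy_t+G_{t+1}-G_t.\tag{GT}$$
For $W_x=W_y$ this is Algorithm 1 of [1].

### 3.3 Assumptions

**Assumption 1 (Mixing).** Both matrices are symmetric, entrywise nonnegative and doubly stochastic. For given $0<p_x\le c_x\le1$, the eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ of $W_x$ satisfy
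$$1-\max\{|\lambda_2|,|\lambda_n|\}^2\ge p_x,\qquad 1-\min\{\lambda_n,0\}^2\ge c_x.$$
The same holds for $W_y$ with $0<p_y\le c_y\le1$.

We write $p=\min\{p_x,p_y\}$ and $c=\min\{c_x,c_y\}$. *Equal parameters* means $p_x=p_y$ and $c_x=c_y$. The matrices themselves may still differ.

**Assumption 2 (Functions).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Noise).** Given the past, the $\xi_{t,i}$ are independent across nodes, have mean zero, and satisfy $\frac1n\sum_i\mathbb E\|\xi_{t,i}\|^2\le\sigma^2$.

An *instance* consists of a dimension, matrices, functions, noise and a starting point satisfying these assumptions. It has *size at most $R$* if
$$\frac1n\sum_i\Big(\|x_{0,i}-x^\star\|^2+L^{-2}\|\nabla f_i(x^\star)\|^2\Big)\le R^2.$$

## 4 Convergence results

### 4.1 Main theorem: the complexity of GT

We measure the error as in [1], with geometric weights $w_t=\varrho^{-t}$, where $0<\varrho\le1$:
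$$\mathcal E_T=\frac{\sum_{t=0}^Tw_t\,(\mathbb Ef(\bar x_t)-f^\star)}{\sum_{t=0}^Tw_t}+\frac\mu2\,\mathbb E\|\bar x_{T+1}-x^\star\|^2.$$
Fix $n,\mu,L,\sigma,R$ and the four network parameters. Let $T^\star(\varepsilon)$ be the least $T$ for which some choice of $\gamma>0$ and $\varrho$ gives $\mathcal E_t\le\varepsilon$ for all $t\ge T$, on all instances of size at most $R$. Define
$$\chi=\frac1{p_x+p_y}+\frac1{c_xc_y},\qquad V=\frac1{p_x+p_y}+\frac1{c_xc_y(c_x+c_y)},$$
$$\mathcal T=\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt{LV}\,\sigma}{\mu\sqrt\varepsilon}+\kappa\chi+\frac1p.$$
Several lower bounds use the condition
$$6\mid n,\qquad\kappa\ge8,\qquad p_x,p_y\le10^{-3}.\tag{H}$$

**Theorem 1.** There is an absolute constant $C$ with the following properties.

*Upper bound.* For all parameters and all $\varepsilon\le\mu R^2/2$,
$$T^\star(\varepsilon)\le C\,\mathcal T\log\frac{\mu R^2}{p^4\varepsilon}.$$

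*Lower bound.* Assume (H), $c_x,c_y\le10^{-3}$ and $\varepsilon\le p^{12}\mu R^2/C$. Then
$$T^\star(\varepsilon)\ge\frac1C\,\mathcal T\log\frac{\mu R^2}{\varepsilon}.$$
Without the condition on $c_x,c_y$, the lower bound holds with $\chi$ and $V$ replaced by $1/(p_x+p_y)$, and positive semidefinite matrices suffice.

For equal parameters, the two forms of the lower bound together cover every $c\in[p,1]$. In the noiseless case, the lower bound also holds at each individual time, so tuning the stepsize to a fixed horizon does not help.

**Theorem 2.** Assume (H) and $c_x,c_y\le10^{-3}$. For every $\gamma>0$ there is a noiseless quadratic instance with $d=1$ and size at most $R$ such that
$$|\bar x_t-x^\star|\ge\frac{p^3R}{C}\exp\Big(-\frac{Ct}{\kappa\chi+1/p}\Big)\qquad\text{for all }t\ge0.$$
Without the condition on $c_x,c_y$, this holds with $\chi$ replaced by $1/(p_x+p_y)$, for a pair of positive semidefinite matrices that does not depend on $\gamma$.

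### 4.2 The stepsize threshold

**Theorem 3.** Let $\sigma=0$ and $\mu<L$, and put
$$\Lambda=\frac{(L-\mu)^2}{L+\mu}\,\max\Big\{\frac1{4(p_x+p_y)},\ \frac1{c_xc_y}\Big\}.$$

1. If $1/\gamma>\Lambda+9L/c$, then all nodes converge to $x^\star$, for every $n$ and every instance.
2. If $1/\gamma<\Lambda-9L/c$, then for some $n$ there is a quadratic instance with $d=1$ whose iterates $x_t$ are unbounded.

Let $\rho^\star=\inf_\gamma\sup\limsup_{t}\|x_t-\mathbf 1x^\star\|^{1/t}$, where the supremum is over all $n$ and all noiseless instances.

**Corollary 4.** For equal parameters, as $\kappa\to\infty$ and $p\to0$, uniformly in $c\in[p,1]$,
$$\frac1{1-\rho^\star}=(1+o(1))\,\kappa\,\max\Big\{\frac1{8p},\frac1{c^2}\Big\}.$$

### 4.3 Rings and stepsize schedules

**Proposition 5.** Let $6\mid n$ and $\kappa\ge8$. The ring on $n$ nodes carries two positive semidefinite mixing matrices that are rotations of each other, have spectral gap $\Theta(n^{-2})$, and have the following property. For every $\gamma\ge1/(Ln^2)$, there is a noiseless quadratic instance with these matrices whose iterates are unbounded.

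**Proposition 6.** Assume (H), and let $S_t=\|x_t-\mathbf 1x^\star\|^2+\|y_t\|^2/L^2$. There is a pair of positive semidefinite matrices satisfying Assumption 1 with the following property. For every $T$ and all predetermined stepsizes $\gamma_0,\dots,\gamma_{T-1}\in[0,1/L]$, some noiseless quadratic instance with these matrices has
$$S_T\ge\tfrac19\,e^{-480(p_x+p_y)T/\kappa}\,S_0>0.$$

## 5 Discussion

### 5.1 Parameter $c$

For equal parameters, the ratio of the factor $1/(pc)$ in (1) to the correct factor $1/p+1/c^2$ is $1/(c+p/c)$. It is bounded exactly when $c=\Theta(1)$ or $c=\Theta(p)$. The largest possible improvement is of order $p^{-1/2}$, at $c=\sqrt p$. Negative eigenvalues do not affect the leading term of Corollary 4 as long as $c\ge\sqrt{8p}$.

The factor $(L-\mu)^2$ in Theorem 3 is consistent with the faster rate on consensus problems in [1, Theorem 3]. Those problems have $L=\mu$, so $\Lambda$ vanishes. Any fixed spread of curvatures restores the restrictions of order $p$ and $c^2$ once these parameters are small.

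### 5.2 Comparison to GT with one matrix

At $\kappa=p^{-2}$, one positive semidefinite matrix gives complexity $O(p^{-2}\log\frac1\varepsilon)$ by [4]. Two such matrices with the same spectrum can require $\Omega(p^{-3}\log\frac1\varepsilon)$. In Proposition 5, using either matrix for both updates allows stepsizes of order $1/L$, while using one for each loses a factor $n^2$ in the stepsize. Any analysis that improves on $\kappa/p$ must therefore use a relation between the two matrices, or assume more about the functions.

### 5.3 Unequal parameters

The stepsize and the noise term depend on the *sum* of the two gaps. The smaller gap enters $\mathcal T$ only through $1/p$, which is not multiplied by $\kappa$. For constant $c$, one variable can thus be mixed $\kappa$ times more slowly than the other without changing the order of $\mathcal T$.

## 6 Proof sketch of the main theorems

This section sets up the proofs, which are completed in the appendix. Translate so that $x^\star=0$, and put
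$$a=1-\sqrt{1-p_x},\quad\alpha=1-\sqrt{1-c_x},\quad b=1-\sqrt{1-p_y},\quad\beta=1-\sqrt{1-c_y}.$$
Then $p_x/2\le a\le p_x$, and likewise for the other three. Let $A$ and $B$ be the restrictions of $W_x$ and $W_y$ to the space $\mathcal H$ of complex collections with mean zero. Assumption 1 says that
$$\operatorname{spec}A\subset[-1+\alpha,1-a],\qquad\operatorname{spec}B\subset[-1+\beta,1-b].$$
Finally, let
$$h=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\ell=\frac{\delta^2}{4h}=\frac{(L-\mu)^2}{8(L+\mu)}.$$

**Average sequence and consensus distance.** Let $g_{t,i}=\nabla f_i(x_{t,i})-\nabla f_i(0)$ and $s_t=y_t-g_t-\xi_t$. Then $s_0=(\nabla f_i(0))_i$ has mean zero, and (GT) becomes
$$\begin{aligned}\bar x_{t+1}&=\bar x_t-\gamma(\bar g_t+\bar\xi_t),\\ \Delta x_{t+1}&=A\big(\Delta x_t-\gamma s_t-\gamma\Delta(g_t+\xi_t)\big),\\ s_{t+1}&=Bs_t+(B-I)\Delta(g_t+\xi_t).\end{aligned}\tag{2}$$
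Taking generating functions in $z^{-1}$ gives
$$\Delta x_t=x_t^{\rm free}-\gamma\sum_{j=1}^tK_j\,\Delta(g_{t-j}+\xi_{t-j}),\tag{3}$$
where
$$K(z)=\sum_{j\ge1}K_jz^{-j}=(z-1)A(z-A)^{-1}(z-B)^{-1},$$
$$\sum_{t\ge0}x^{\rm free}_tz^{-t}=z(z-A)^{-1}\big(\Delta x_0-\gamma A(z-B)^{-1}s_0\big).$$
Near the unit circle, $\|K\|$ is $O(\chi)$ and its mean square is $O(V)$. This gives the upper bound in Theorem 1.

**Key lemma.** The constant in Theorem 3 requires a finer estimate, valid without a common eigenbasis for $A$ and $B$. Define $\hat\gamma$ by
$$\frac1{\hat\gamma}=\max\Big\{\frac\ell{a+b}+4h,\ \frac{2\ell}{\alpha\beta}+\frac{2h}\beta\Big\}.$$

**Lemma 7.** Let $\mu<L$, $0<\gamma\le\hat\gamma$, $|z|=1$, $g\in\mathcal H$ and $x=-\gamma K(z)g$. Then
$$\delta\|x\|\le\sqrt{\gamma/\hat\gamma}\;\|g-hx\|.$$

Gradients satisfy the opposite inequality, $\|g_t-hx_t\|\le\delta\|x_t\|$. For $\gamma<\hat\gamma$, the two inequalities together force convergence.

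**The example.** Take six nodes and
$$u=(1,1,1,-1,-1,-1),\qquad v=(1,1,-1,1,-1,-1).$$
Let $u$ be the slow direction of $W_x$, and $v$ that of $W_y$. Give a node curvature $L/6$ where the signs agree and $5L/6$ where they differ, and let $H$ be the diagonal matrix of curvatures. Then
$$\langle u,v\rangle=\tfrac13>0,\qquad\langle v,Hu\rangle=-\tfrac L6<0.$$
A disagreement along $u$ creates gradients $Hu$. The tracker retains their component along $v$, and the model retains the component of that along $u$. The feedback coefficient is $\langle u,v\rangle\langle v,Hu\rangle=-L/18$, as it would be for a concave function. Optimizing the proportions and curvatures gives $-\ell$.

## 7 Conclusion

With two mixing matrices, the last term of (1) can be improved from $\kappa/(pc)$ to $\kappa/p+\kappa/c^2$ and, under (H), no further. The obstruction combines unequal local curvatures with non-commuting matrices. We have not treated general convex or non-convex objectives. Our complexity bounds also need not match when one of $c_x,c_y$ is large and the other is small.

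## A Useful Lemmas

### A.1 Gains of the filter

For a sequence $q=(q_t)$ and $\rho>0$, write $\|q\|_T^2=\sum_{t=0}^T\rho^{-2t}\|q_t\|^2$. Consider a causal rational filter whose poles lie in $|z|<\rho$. By Parseval's identity, applied to the input truncated at time $T$, its gain in this norm is at most the supremum of the norm of its transfer function on $|z|=\rho$.

**Lemma 8.** If $1-p/4\le\rho\le1$, then
$$\sup_{|z|\ge\rho}\|K(z)\|\lesssim\chi,\qquad\int_{-\pi}^\pi\|K(\rho e^{i\omega})\|^2\,d\omega\lesssim V.$$

*Proof.* Let $|z|=\rho$, $\operatorname{Re}z\ge0$ and $\lambda\in\operatorname{spec}A$. If $\lambda\le0$, then $|z-\lambda|\ge\rho\ge\frac12$. If $\lambda>0$, then $|z-\lambda|\ge\rho-\lambda\ge(1-\lambda)/2$. In both cases $a+|z-1|\le6|z-\lambda|$. Symmetrically, $\alpha+|z+1|\le6|z-\lambda|$ when $\operatorname{Re}z\le0$.

The corresponding bounds hold for $B$, so
$$\|K(z)\|\le\frac{36}{a+b+|z-1|}\quad(\operatorname{Re}z\ge0),\qquad\|K(z)\|\le\frac{72}{(\alpha+|z+1|)(\beta+|z+1|)}\quad(\operatorname{Re}z\le0).$$
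The first claim follows by the maximum principle. For the second, use $|z\pm1|\ge|\sin\omega|$ together with
$$\int_0^\infty\frac{d\omega}{(a+b+\omega)^2}=\frac1{a+b},\qquad\int_0^\infty\frac{d\omega}{(\alpha+\omega)^2(\beta+\omega)^2}\le\frac2{\alpha\beta(\alpha+\beta)}.\qquad\square$$

### A.2 A family of quadratic instances

Let $d=1$ and $H=\operatorname{diag}(H_i)$ with $H_i\in[\mu,L]$. Every real pair $(x_0,y_0)$ with $\bar y_0=\overline{Hx_0}$ is a valid start of GT. Indeed, take $f_i(x)=\frac12H_ix^2+\zeta_ix$ with $\zeta=y_0-Hx_0$. Then $x^\star=0$, and the tracker update is $y_{t+1}=W_yy_t+H(x_{t+1}-x_t)$.

Choose $u,v\in\{\pm1\}^n$ with mean zero and $\langle u,v\rangle=\eta$. This is possible for every rational $\eta\in(0,1)$ and suitable $n$, and for $\eta=1/3$ whenever $6\mid n$. Put
$$W_x=\Pi+\lambda\frac{uu^\top}n,\qquad W_y=\Pi+\lambda'\frac{vv^\top}n,\qquad H_i=h_0-\delta_0u_iv_i+\tau\frac{u_i-\eta v_i}{1-\eta^2}.$$
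We use two choices of eigenvalues, both of which satisfy Assumption 1:

- the *positive pair* $(\lambda,\lambda')=(1-a,1-b)$, whose matrices are positive semidefinite;
- the *negative pair* $(\lambda,\lambda')=(-1+\alpha,-1+\beta)$.

With $k=h_0-\delta_0\eta$ and $\ell_0=\eta(\delta_0-h_0\eta)$, direct averaging gives
$$\langle\mathbf 1,H\mathbf 1\rangle=\langle u,Hu\rangle=k,\quad\langle\mathbf 1,Hu\rangle=\tau,\quad\langle\mathbf 1,Hv\rangle=0,\quad\eta\langle v,Hu\rangle=-\ell_0.\tag{4}$$

**Lemma 9.** Let $\lambda\ne0$ and $z\notin\{0,1,\lambda'\}$. Put $m=-\gamma\tau/(z-1+\gamma k)$, read as $0$ if $\tau=0$. Suppose that
$$D(z):=\frac{z(z-\lambda)}{\gamma\lambda(z-1)}+k+\tau m-\frac{\lambda'\ell_0}{z-\lambda'}=0.$$
Then some instance has $x_t=\operatorname{Re}\big(z^t(m\mathbf 1+u)\big)$. If $z$ is real and $|m|\le1$, some instance of size at most $R$ has
$$|\bar x_t|\ge\frac{|m|R}{6M}|z|^t,\qquad M=\|(z-1)(z-W_y)^{-1}\|.$$

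*Proof.* Put $x=m\mathbf 1+u$ and
$$y=(z-1)(z-W_y)^{-1}Hx=\Big(\Pi+\frac{z-1}z(I-\Pi)+\frac{(z-1)\lambda'}{z(z-\lambda')}\frac{vv^\top}n\Big)Hx.$$
Then $z^t(x,y)$ satisfies the tracker update, and $\bar y=\overline{Hx}=km+\tau$. By (4),
$$\langle y,u\rangle=\frac{z-1}z\Big(k+\tau m-\frac{\lambda'\ell_0}{z-\lambda'}\Big).$$
The model update $zx=W_x(x-\gamma y)$ has components along $\mathbf 1$ and $u$ only. They read $zm=m-\gamma(km+\tau)$ and $z=\lambda(1-\gamma\langle y,u\rangle)$. The first holds by the definition of $m$, and the second is $D(z)=0$. Taking real parts proves the first claim.

For the second, $\|x\|\le2$ and $M\ge1$. The instance thus has size at most $\|x\|+\|y-Hx\|/L\le6M$, and we rescale it. $\square$

## B Proof of Theorem 3 and Corollary 4

### B.1 Proof of Lemma 7

We may assume $g\ne0$ and $z=e^{i\omega}\ne1$. Let $y=(z-1)(z-B)^{-1}g$, and define
$$b'=1-\frac{\langle By,y\rangle}{\|y\|^2}\in[b,2-\beta].$$
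Then $\langle g,y\rangle=\psi\|y\|^2$, where
$$\psi=1+\frac{b'}{z-1}=1-\frac{b'}2-i\,\frac{b'}2\cot\frac\omega2.$$
Decompose $y=\sum_\lambda y_\lambda$ into eigenspaces of $A$. Then $x=-\gamma\sum_\lambda\phi_\lambda y_\lambda$, with $\phi_\lambda=\lambda/(z-\lambda)$.

It suffices to find a complex $\theta$ with $|\theta|=1$ and numbers $P,Q>0$ such that $PQ\ge\hat\gamma\ell$ and
$$\operatorname{Re}(\theta\psi)+\gamma h\operatorname{Re}(\theta\phi_\lambda)\ge P+\gamma hQ|\phi_\lambda|^2\qquad\text{for all }\lambda\in\operatorname{spec}A.\tag{5}$$
Indeed, multiplying by $\|y_\lambda\|^2$ and summing gives
$$\|g-hx\|\,\|y\|\ge\operatorname{Re}\big(\theta\langle g-hx,y\rangle\big)\ge P\|y\|^2+\frac{hQ}\gamma\|x\|^2\ge2\sqrt{\frac{hPQ}\gamma}\,\|x\|\,\|y\|,$$
and the lemma follows from $4h\ell=\delta^2$.

We use two elementary facts about $\phi=\phi_\lambda$:
$$\operatorname{Re}\phi+\frac12=\frac{1-\lambda^2}{2|z-\lambda|^2}\ge(1-|\lambda|)|\phi|^2,\qquad\text{and}\qquad|\phi|^2\le\frac12\ \text{ if }\lambda\operatorname{Re}z\le0.\tag{6}$$

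**Case $\operatorname{Re}z\le0$.** Take $\theta=1$. We have $\operatorname{Re}\psi\ge\beta/2$. By (6), $\operatorname{Re}\phi\ge\alpha|\phi|^2-1$ for either sign of $\lambda$. So (5) holds with $P=\beta/2-\gamma h$ and $Q=\alpha$. The definition of $\hat\gamma$ gives $PQ\ge\hat\gamma\ell$.

**Case $\operatorname{Re}z>0$.** Take $\theta=\overline\psi/|\psi|$. Since $|\cot\frac\omega2|\ge1$, we have $|\psi|^2\ge\frac12$. Put
$$\Gamma=a+b-\frac{ab}2\le\frac32,\qquad Q=\frac\Gamma{|\psi|}.$$

For $\lambda>0$, we have $\operatorname{Im}\phi=-\lambda^{-1}|\phi|^2\sin\omega$. Also $|\phi|^2\sin^2\frac\omega2\le\frac14$, because $|z-\lambda|^2\ge4\lambda\sin^2\frac\omega2$. Hence
$$\begin{aligned}\operatorname{Re}(\overline\psi\phi)&\ge\Big(1-\frac{b'}2\Big)\Big(a|\phi|^2-\frac12\Big)+b'|\phi|^2\cos^2\frac\omega2\\&\ge\Big(a+b'-\frac{ab'}2\Big)|\phi|^2-\frac12\ \ge\ \Gamma|\phi|^2-\frac12.\end{aligned}$$
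For $\lambda\le0$, (6) gives $|\phi|+Q|\phi|^2\le2$.

Thus $\operatorname{Re}(\theta\phi)\ge Q|\phi|^2-2$ for all $\lambda$. Since $2\le3|\psi|$, inequality (5) holds with $P=(1-3\gamma h)|\psi|$. Finally,
$$PQ\ge(1-3\hat\gamma h)\Gamma\ge\hat\gamma\Big(\frac\ell{a+b}+h\Big)\Gamma\ge\hat\gamma\ell,$$
where the last step uses $h\Gamma\ge\ell a\ge\frac{\ell ab}{2(a+b)}$. $\square$

### B.2 Convergence below the threshold

**Lemma 10.** Let $\sigma=0$, $\mu<L$, $\gamma h\le1$ and $\max\{1-\gamma\mu,\,1-p/4\}<\rho\le1$. Suppose there is $\vartheta<1$ such that $\delta\|x\|\le\vartheta\|g-hx\|$ whenever $x=-\gamma'K(z)g$ with $0<\gamma'\le\gamma$, $|z|=\rho$ and $g\in\mathcal H$. Then $\sum_t\rho^{-2t}\|x_t\|^2<\infty$.

*Proof.* Write $g_t=hx_t+r_t$. The function $f_i-\frac h2\|\cdot\|^2$ is $\delta$-smooth, so $\|r_t\|\le\delta\|x_t\|$. View the last two lines of (2) as a linear system with state $(\Delta x_t,s_t)$ and input $\Delta r_t$.

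For no stepsize $\gamma'\in(0,\gamma]$ does this system have an eigenvalue $z$ with $|z|=\rho$. An eigenvector $(x,s)$ would satisfy $x=-\gamma'K(z)hx$. The hypothesis then gives $x=0$, and $(z-B)s=0$ gives $s=0$. At $\gamma'=0$ the eigenvalues are those of $A$ and $B$. By continuity, the spectral radius at stepsize $\gamma$ is less than $\rho$.

The transfer function maps $r$ to the solution of $x=-\gamma K(z)(hx+r)$. By hypothesis, its norm on $|z|=\rho$ is at most $\vartheta/\delta$. The average obeys $\bar x_{t+1}=(1-\gamma h)\bar x_t-\gamma\bar r_t$, a filter with gain $\gamma/(\rho-1+\gamma h)<1/\delta$.

Combining the two orthogonal parts, there are $\vartheta'<1$ and a number $N_0$, both independent of $T$, such that
$$\|x\|_T\le N_0+\frac{\vartheta'}\delta\|r\|_T\le N_0+\vartheta'\|x\|_T.$$
So $\|x\|_T$ is bounded in $T$. $\square$

To pass to the parameters of the theorem, let
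$$\Lambda_0=\ell\max\Big\{\frac1{a+b},\frac2{\alpha\beta}\Big\},\qquad E=2h\Big(\frac1\alpha+\frac1\beta\Big)\in\Big[4h,\frac{8L}c\Big].$$
From $p_x=2a-a^2$ and its analogues,
$$0\le\frac2{p_x+p_y}-\frac1{a+b}\le1,\qquad0\le\frac8{c_xc_y}-\frac2{\alpha\beta}\le\frac8c.$$
Since $\ell\le L/8$, we obtain
$$\Lambda-L/c\le\Lambda_0\le\Lambda,\qquad\Lambda_0\le1/\hat\gamma\le\Lambda_0+E.\tag{7}$$
The hypothesis of part 1 therefore implies $\gamma<\hat\gamma$. Lemmas 7 and 10, with $\rho=1$, prove part 1.

### B.3 Divergence above the threshold

The hypothesis of part 2 implies $1/\gamma<\Lambda_0-E$. In Section A.2 take $h_0=h$, $\delta_0=\delta$ and $\tau=0$, so that $H_i\in\{\mu,L\}$. The value $\ell_0=\eta(\delta-h\eta)$ equals $\ell$ at $\eta=\delta/(2h)$. For a nearby rational $\eta$, at least one of the following holds:
$$\text{(i)}\ \ \gamma\big(\ell_0-(a+b)h\big)>a+b,\qquad\text{(ii)}\ \ 2\gamma\big(\ell_0-(\alpha+\beta)h\big)>\alpha\beta.$$
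Note that $0<\ell_0\le k+\ell_0=h(1-\eta^2)\le h$. By Lemma 9, it suffices to find a root with $|z|>1$ of the monic cubic
$$F(z)=\gamma\lambda(z-1)(z-\lambda')D(z)=z(z-\lambda)(z-\lambda')+\gamma\lambda(z-1)\big(kz-\lambda'(k+\ell_0)\big).$$

**Case (i).** Use the positive pair. Here $a+b<1$, so $\nu:=F(0)=\gamma\lambda\lambda'(k+\ell_0)$ is positive. Moreover,
$$\nu-\gamma\lambda k=\gamma(1-a)\big(\ell_0-b(k+\ell_0)\big)>a+b.$$
It follows that
$$\frac{F(-\nu)}\nu=(1+\nu)(1+\gamma\lambda k)-(1+\nu-a)(1+\nu-b)<0.$$
So $F$ has a root in $(-\nu,0)$. The product of all three roots is $-\nu$, so the other two have product greater than $1$.

**Case (ii).** Use the negative pair. Here $\alpha+\beta<1$, and
$$F(-1)=-\alpha\beta+2\gamma(1-\alpha)\big(\ell_0-\beta(k+\ell_0)\big)>0.$$
So $F$ has a root below $-1$. This completes the proof of Theorem 3. $\square$

### B.4 Proof of Corollary 4

We have $\Lambda=(1+o(1))L\max\{\frac1{8p},\frac1{c^2}\}$. Since $c\max\{\frac1{8p},\frac1{c^2}\}\ge(8p)^{-1/2}$, also $L/c=o(\Lambda)$. By (7), $\hat\gamma=(1+o(1))/\Lambda$, and so $\hat\gamma L\chi=O(1)$.

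On $f_i(x)=\frac\mu2x^2$, the average is multiplied by $1-\gamma\mu$ in each step. Together with part 2 of Theorem 3, this gives $1-\rho^\star\le(1+o(1))\mu/\Lambda$.

For the converse, fix $\theta\in(0,1)$, and let $\gamma=\theta\hat\gamma$ and $\rho=1-\theta\gamma\mu$. Then $1-\rho=O(1/(\kappa\chi))=o(p)$. Lemma 8 and Cauchy's estimate give, for $|z|=1$,
$$\|K(\rho z)-K(z)\|\lesssim(1-\rho)\chi/p=o(\chi).$$
For $\gamma'\le\gamma$, put $x=-\gamma'K(z)g$ and $x'=-\gamma'K(\rho z)g$. Then $h\|x'-x\|=o(1)\|g\|$. Lemma 7 gives $\delta\|x\|\le\sqrt\theta\,\|g-hx\|$, and hence $\|g\|\le(1+h/\delta)\|g-hx\|$. Since $h/\delta\to1$,
$$\delta\|x'\|\le(\sqrt\theta+o(1))\,\|g-hx'\|,$$
uniformly over instances. Lemma 10 now shows that eventually $1-\rho^\star\ge\theta^2\mu\hat\gamma$. Let $\theta\to1$. $\square$

## C Proof of Theorems 1 and 2

### C.1 The upper bound

Suppose $\gamma L\chi\le\epsilon_0$ and $\gamma\mu\le\epsilon_0p$, for a small absolute constant $\epsilon_0\le\frac14$. Since $\chi\ge1$, we have $\gamma L\le\frac14$. Put
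$$e_t=\mathbb Ef(\bar x_t)-f^\star,\qquad\Xi_t=\mathbb E\|\Delta x_t\|^2,\qquad d_t=\mathbb E\|\bar x_t\|^2.$$

**Descent.** Apply smoothness between $x_{t,i}$ and $\bar x_t$, and strong convexity between $x_{t,i}$ and $0$. Averaging over $i$ gives
$$\mathbb E\langle\bar g_t,\bar x_t\rangle\ge e_t+\frac\mu2d_t-\frac L2\Xi_t.$$
Smoothness and convexity also give $\mathbb E\|g_t\|^2\le2L^2\Xi_t+4Le_t$. By (2),
$$d_{t+1}\le(1-\gamma\mu)d_t-\gamma e_t+2\gamma L\Xi_t+\gamma^2\sigma^2/n.$$
Let $\rho^2=1-\gamma\mu$, $w_t=\rho^{-2t}$ and $Z_T=\sum_{t\le T}w_t$. Telescoping yields
$$\sum_{t\le T}w_te_t+\frac{w_T}\gamma d_{T+1}\le\frac{R^2}\gamma+2L\sum_{t\le T}w_t\Xi_t+\frac{\gamma\sigma^2}nZ_T.\tag{8}$$

**Consensus distance.** We bound the three parts of (3).

- The generating function of $x^{\rm free}$ has norm at most $20R/p^2$ on $|z|=\rho$. Hence $\|x^{\rm free}\|_T^2\lesssim R^2/p^4$.
- By Lemma 8, the gradient part has squared norm $O(\gamma^2\chi^2\|g\|_T^2)$.
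- The noise terms are martingale differences. By orthogonality, Parseval's identity and Lemma 8, the noise part has expected squared norm at most
$$\gamma^2\sum_{t\le T}w_t\,\mathbb E\sum_j\rho^{-2j}\|K_j\Delta\xi_t\|^2\lesssim\gamma^2V\sigma^2Z_T.$$

Therefore
$$\sum_{t\le T}w_t\Xi_t\lesssim\frac{R^2}{p^4}+\gamma^2\chi^2\sum_{t\le T}w_t(L^2\Xi_t+Le_t)+\gamma^2V\sigma^2Z_T.$$
For small $\epsilon_0$ this implies
$$2L\sum_{t\le T}w_t\Xi_t\le\frac12\sum_{t\le T}w_te_t+CL\Big(\frac{R^2}{p^4}+\gamma^2V\sigma^2Z_T\Big).$$

**Combining the bounds.** Insert this into (8) and divide by $Z_T$. Since $e^{\gamma\mu T}-1\le\gamma\mu Z_T\le w_T$,
$$\mathcal E_T\lesssim\frac{\mu R^2}{p^4(e^{\gamma\mu T}-1)}+\frac{\gamma\sigma^2}n+\gamma^2LV\sigma^2.$$
The right side decreases in $T$. The choice $\gamma=\epsilon_0/(\mu\mathcal T)$, with $\epsilon_0$ small enough, proves the upper bound. $\square$

### C.2 Proof of Theorem 2

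In Section A.2 take $\eta=\frac13$, $h_0=\frac L2$, $\delta_0=\frac L3$ and $\tau=\frac L{18}$. Then $H_i\in[L/8,L]$, $k=7L/18$ and $\ell_0=L/18$. Three cases give the term $\kappa\chi$.

**(a) $\gamma L\ge200(a+b)$.** Use the positive pair and $z=1+s$ with $s>0$. Here $m<0$, and $D(1+s)\to+\infty$ as $s\downarrow0$. At $s=a+b$,
$$D\le\frac3\gamma+L-\frac{0.999\,L}{36(a+b)}\le\frac{L}{a+b}\,(0.015+0.002-0.027)<0.$$
So there is a root with $0<s<a+b\le\gamma L/200$. It has $\frac18\le|m|\le\frac17$ and $M=1$. Lemma 9 gives $|\bar x_t|\gtrsim Rz^t$, with $z>1$.

**(b) $20\alpha\beta\le\gamma L<200(a+b)$.** Use the negative pair and $z=-1-s$ with $s\ge0$. Since $\gamma L\le0.4$, we have $0<m\le1$ and $k\le k+\tau m\le L$. The first term of $D$ is positive and tends to infinity with $s$. On the other hand,
$$\frac\beta LD(-1)\le\frac{\alpha\beta}{2(1-\alpha)\gamma L}+\beta-\frac{1-\beta}{18}<0.$$
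So there is a root with $s>0$. At the root $k\le\ell_0/(s+\beta)$, which gives $s\le\frac17$. Hence $m\ge\gamma L/54\ge\alpha\beta/3$ and $M\le3/\beta$. Lemma 9 gives $|\bar x_t|\gtrsim p^3R|z|^t$, with $|z|>1$.

**(c) $\gamma L<\min\{200(a+b),20\alpha\beta\}$.** Then $\gamma L\le400/\chi$ and $\gamma\mu\le\frac12$. Take $f_i(x)=\frac\mu2x^2$ and $x_0=R\mathbf 1$. We get
$$\bar x_t=(1-\gamma\mu)^tR\ge e^{-2\gamma\mu t}R,\tag{9}$$
which is at least $e^{-800t/(\kappa\chi)}R$.

**The term $1/p$.** Let $r_0=\min\{a,b\}\in[p/2,p]$. If $\gamma\mu<r_0$, then (9) gives $\bar x_t\ge e^{-2pt}R$.

Otherwise $\gamma L\ge8r_0$. Use the positive pair, but now with $\delta_0=0$, so that $k=L/2$ and $\ell_0=-L/18$. For $z=1-r$ with $0<r<r_0$, we have $\frac19\le|m|\le\frac4{27}$ and
$$D(1-r)=-\frac{(1-r)(a-r)}{\gamma\lambda r}+(k+\tau m)+\frac{\lambda'L}{18(b-r)},\qquad k+\tau m\ge\frac L4.$$
This is negative near $r=0$ and positive near $r=r_0$, so it has a root. At the root,
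$$\frac r{b-r}\le\frac{18a}{\lambda\lambda'\gamma L}\le\frac1{r_0},$$
so $M\le1/r_0$. Lemma 9 gives $|\bar x_t|\gtrsim pR\,e^{-2pt}$.

For each $\gamma$, choose the instance corresponding to the larger of $\kappa\chi$ and $1/p$. This proves the first statement. For the second, omit (b) and use (9) whenever $\gamma L<200(a+b)$. Only the positive pair is then needed. $\square$

### C.3 The lower bound in Theorem 1

Suppose $\gamma$ and $\varrho$ give $\mathcal E_t\le\varepsilon$ for all $t\ge T$, on all instances of size at most $R$. Theorem 2 and the assumption on $\varepsilon$ give
$$T+1\gtrsim\Big(\kappa\chi+\frac1p\Big)\log\frac{\mu R^2}\varepsilon.$$
The average diverges in cases (a) and (b), so $\gamma$ falls under case (c). By (9),
$$T+1\gtrsim\frac1{\gamma\mu}\log\frac{\mu R^2}\varepsilon.$$
It remains to prove that $\gamma\sigma^2/n\lesssim\varepsilon$ and $\gamma^2LV\sigma^2\lesssim\varepsilon$. We use $d=1$, $x_0=0$ and independent $\mathcal N(0,\sigma^2)$ noise.

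**The first noise term.** For $f_i(x)=\frac\mu2x^2$,
$$\frac\mu2\,\mathbb E\bar x_t^2\to\frac{\gamma\sigma^2}{2n(2-\gamma\mu)}.$$
Hence $\gamma\sigma^2/n\le4\varepsilon$.

**The second noise term.** Let every $f_i$ equal $\frac{3L}8x^2+\frac L8x|x|$, whose curvature is $L/2$ or $L$. Split the nodes into pairs, and let $J$ be the permutation matrix that swaps each pair. Consider the two choices
$$(W_x,W_y)=\big((1-a)I+a\Pi,\ (1-b)I+b\Pi\big),\qquad(W_x,W_y)=\big((1-\alpha)J+\alpha\Pi,\ (1-\beta)J+\beta\Pi\big).$$
Both satisfy Assumption 1. The difference within a pair $\{i,i'\}$ obeys (3) with no free term and with the scalar filter
$$K(z)=\frac{\lambda(z-1)}{(z-\lambda)(z-\lambda')}.$$
Here $(\lambda,\lambda')$ is $(1-a,1-b)$ for the first choice and $(-1+\alpha,-1+\beta)$ for the second.

Summing geometric series gives
$$\sum_jK_j^2=\frac{2\lambda^2}{(1+\lambda)(1+\lambda')(1-\lambda\lambda')}.$$
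This is $\gtrsim V$ for one of the two choices, which we now fix. Multiplying the $\ell_1$ norms of the factors shows that $\sum_j|K_j|$ is at most $2/\max\{a,b\}$ for the first choice and $2/(\alpha\beta)$ for the second. In case (c) this gives $\gamma L\sum_j|K_j|\le800$.

Write $\operatorname{Av}_N$ for the average over $0\le t<N$. The noise part of $x_{t,i}-x_{t,i'}$ is centered Gaussian, with variance tending to $2\gamma^2\sigma^2\sum_jK_j^2$. Since $|g_{t,i}|\le L|x_{t,i}|$, the triangle inequality in (3) yields
$$\gamma\sigma\sqrt V\lesssim\Big(1+\gamma L\sum_j|K_j|\Big)\liminf_N\operatorname{Av}_N\mathbb E\big(|x_{t,i}|+|x_{t,i'}|\big).\tag{10}$$

The sequence $\mathbb E\bar x_t$ is bounded, because eventually $\mathcal E_t\le\varepsilon$. Telescoping the first line of (2) therefore gives $\operatorname{Av}_N\mathbb E\bar g_t\to0$. But
$$\bar g_t=\frac{3L}4\bar x_t+\frac L{4n}\sum_i|x_{t,i}|.$$
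Averaging (10) over the pairs, we conclude that $\liminf_N|\operatorname{Av}_N\mathbb E\bar x_t|\gtrsim\gamma\sigma\sqrt V$. Since $f(x)\ge Lx^2/4$, Jensen's inequality gives
$$\liminf_N\operatorname{Av}_Ne_t\gtrsim\gamma^2LV\sigma^2.$$

Finally, $\limsup_N\operatorname{Av}_Ne_t\le\varepsilon$. This is immediate for $\varrho=1$. For $\varrho<1$, the sums $U_t=\sum_{j\le t}\varrho^{t-j}e_j$ are at most $\varepsilon/(1-\varrho)$ for $t\ge T$, and
$$\sum_{t\le N}e_t=U_N+(1-\varrho)\sum_{t<N}U_t.$$
This proves $\gamma^2LV\sigma^2\lesssim\varepsilon$.

Without the condition on $c_x,c_y$, case (a) still forces $\gamma L<200(a+b)$. The same argument then applies with the first choice of matrices. $\square$

## D Proof of Propositions 5 and 6

Both proofs use $\eta=\frac13$ and $H_i=\frac L2-\frac L3u_iv_i$. Thus $\tau=0$, $k=7L/18$ and $\ell_0=L/18$.

### D.1 Rings

Let $\omega\le1/288$ be a small positive absolute constant. In $W_x$, give two opposite edges weight $\omega/(4n)$ and all other edges weight $1/4$. The diagonal entries are at least $1/2$, so $W_x$ is positive semidefinite. Let $u=\pm1$ on the two arcs between the weak edges. Obtain $W_y$ and $v$ by rotating through $n/6$ nodes. Then $\langle u,v\rangle=\frac13$.

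**Spectrum.** Let $a$ now denote the second smallest eigenvalue of $I-W_x$. Testing with $u$ gives $a\le2\omega/n^2$. Any two nodes are joined by a path whose inverse weights sum to at most $8n/\omega$, so Cauchy–Schwarz gives $a\ge\omega/(8n^2)$.

Deleting the weak edges leaves two paths. Hence the third smallest eigenvalue is at least $\sin^2(\pi/n)\ge4/n^2$. It follows that $u$ is within $O(\sqrt\omega)$ of a unit eigenvector for $a$.

**An unstable mode.** Work on the vectors that change sign under the half-turn of the ring. This space contains $u$ and $v$, consists of mean-zero vectors, and is invariant under $W_x$, $W_y$ and $H$. For $0<s\le a$, the spectral bounds give
$$N(s):=\frac{(s+a)^2}s\,K(1+s)H=N_0+O(\sqrt\omega L),\qquad N_0=\frac{uu^\top}n\frac{vv^\top}nH,$$
in operator norm, uniformly in $n$ and $s$.

By (4), the rank-one matrix $N_0$ has eigenvalue $-\ell_0$. Its resolvent is $\nu^{-1}(I+N_0/(\nu+\ell_0))$, which has norm $O(1/L)$ on the circle $|\nu+\ell_0|=\ell_0/2$. For small $\omega$, the real matrix $N(s)$ therefore has exactly one eigenvalue $\nu(s)$ inside that circle. This eigenvalue is real, continuous in $s$, and at most $-L/36$.

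The function $\gamma s\nu(s)/(s+a)^2$ tends to $0$ as $s\downarrow0$. At $s=a$ it is at most $-\gamma L/(144a)$, which is at most $-1$ when $\gamma\ge1/(Ln^2)$. So it equals $-1$ for some $s>0$.

With $z=1+s$, the corresponding real eigenvector satisfies $x=-\gamma K(z)Hx$. Put $y=(z-1)(z-W_y)^{-1}Hx$. Then $(x,y)$ is a valid start, and $z^t(x,y)$ is an unbounded trajectory of GT. $\square$

### D.2 Stepsize schedules

Use the positive pair. If $L\sum_t\gamma_t\le120(a+b)T$, take $f_i(x)=\frac\mu2x^2$ and $x_0=\mathbf 1$. Then
$$S_T=S_0\prod_t(1-\gamma_t\mu)^2\ge S_0\,e^{-480(a+b)T/\kappa}.$$

Otherwise, consider the two starts $(x_0,y_0)=(u,0)$ and $(0,3Lv)$. They have $S_0=1$ and $S_0=9$. Along both trajectories, $\bar y_t=0$ and $x_t=q_tu$. Put $r=\eta\langle v,y\rangle$ and $w=\langle u,y\rangle-r$. By (4), a step of size $\gamma$ reads
$$q^+=\lambda\big(q-\gamma(r+w)\big),\qquad r^+=\lambda'r-\ell_0(q^+-q),\qquad w^+=\tfrac{4L}9(q^+-q).$$

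Let $\Omega_1,\Omega_2,\Omega_3$ be the $2\times2$ determinants formed by the two trajectories in the coordinates $(q,r)$, $(q,w)$ and $(r,w)$. They start at $(L,0,0)$ and satisfy
$$\begin{aligned}\Omega_1^+&=\lambda\lambda'(\Omega_1+\gamma\Omega_3)+\lambda\gamma\ell_0(\Omega_1+\Omega_2),\\ \Omega_2^+&=-\tfrac{4L}9\lambda\gamma(\Omega_1+\Omega_2),\\ \Omega_3^+&=\tfrac{4L}9\lambda'(a\Omega_1-\lambda\gamma\Omega_3).\end{aligned}$$

We claim that the conditions $-\Omega_1/2\le\Omega_2\le0$ and $|\Omega_3|\le aL\Omega_1$ are preserved. Together with $\gamma L\le1$, they imply
$$\Omega_1^+\ge\Big(1-2a-b+\frac{\gamma L}{37}\Big)\Omega_1\ge e^{\gamma L/40-3(a+b)}\,\Omega_1\ge0.99\,\Omega_1.$$
They also imply $-\frac49\Omega_1\le\Omega_2^+\le0$ and $|\Omega_3^+|\le\frac89aL\Omega_1$, which proves the claim.

Multiplying over the $T$ steps and using $L\sum_t\gamma_t>120(a+b)T$, we get $\Omega_1\ge L$ at time $T$. By Hadamard's inequality, one of the two trajectories has $q_T^2+r_T^2/L^2\ge1$. Since $|r_T|\le\|y_T\|$, that trajectory satisfies $S_T\ge1\ge S_0/9$. $\square$
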